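# WHY IS A MULTISTAGE STOCHASTIC PROGRAM WELL-DEFINED UNDER OLSEN'S HYPOTHESES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olsen proved that the recursion defining a multistage stochastic program with fixed linear recourse can be carried out, and that it yields Borel, lower-semicontinuous, convex cost functions outside a null set. He assumed Borel data, lower-semicontinuous convex stage costs with suitably integrable lower bounds of linear growth, and bounded recourse sets. We prove this theorem in full using only basic measure theory and compactness in $R^n$. The proof consists of one lemma and one induction. Convexity may be deleted from both hypothesis and conclusion.

**1. The problem and its recursion.** In each of the stages $k=0,\dots,K$, a random vector $X_k\in R^{s_k}$ is observed and a decision $u_k\in R^{n_k}$ is then taken. Put $S_k=s_0+\dots+s_k$ and $N_k=n_0+\dots+n_k$, and let $\nu_k$ be the law of $(X_0,\dots,X_k)$. When a stage $k\ge1$ is under discussion, we separate past from present by writing the observations and decisions as
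$$\xi=(x,y)\in R^{S_{k-1}}\times R^{s_k},\qquad u=(u_0,\dots,u_k)=(z,v)\in R^{N_{k-1}}\times R^{n_k}.$$
Fix a regular conditional distribution $\mu_k(dy\mid x)$ of $X_k$ given the past, Borel in $x$. (Olsen specifies it by its distribution function, which is equivalent.)

The data are matrices $A_{kj}$, right-hand sides $b_k:R^{S_k}\to R^{m_k}$, and costs $c_k:R^{N_k}\times R^{S_k}\to[-\infty,+\infty]$. Let $\psi_k(u;\xi)$ be $0$ if
$$\sum_{j=0}^kA_{kj}u_j=b_k(\xi),\qquad u_k\ge0,$$
and $+\infty$ otherwise. (Nothing below changes if the sign constraint is imposed on all of $u$.) Starting from $\bar p_{K+1}\equiv0$, set, for $k=K,\dots,1$,
$$r_k=c_k+\bar p_{k+1}+\psi_k,\qquad p_k(z;\xi)=\inf_v r_k(z,v;\xi),$$
$$\bar p_k(z;x)=\int p_k(z;x,y)\,\mu_k(dy\mid x).\tag{1}$$
In sums and integrals, $\infty-\infty=+\infty$. The stage 0 problem is to minimize $c_0+\bar p_1+\psi_0$.

The integrand in (1) is an uncountable infimum, so its measurability is in question. Olsen's main theorem [10, Thm. 3.4] gives conditions that settle the question. His proof extends Rockafellar's results on measurable multifunctions [12] to obtain countable dense families of selections, and uses convexity to compute infima along them. It also draws on an extended Fubini theorem and on four propositions from [9], one of whose proofs has to be interleaved with the main induction.

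Rockafellar and Wets [13], Evstigneev [6] (without convexity), and Pennanen and Perkkiö [11] treat such recursions by means of normal integrands. The quickest route we know from the literature to Olsen's theorem obtains the measurability of $p_k$ from that theory [14, Ch. 14] or from Brown and Purves [3]. For merely Borel data, either source rests on a theorem about projections of Borel sets, and the difficulty lies in that theorem. Streamlined proofs of measurable projection, valid over abstract probability spaces, use auxiliary compact spaces (Bass [2]), Souslin schemes (Theodorakopoulos [15]), or a capacitability theorem for monotone classes (Dellacherie [5], Lowther [8]).

The proof in Section 3 quotes none of these results. It makes two simplifications. First, the Euclidean projection theorem is proved directly, by attaching to each Borel set a countable family of real functions. Countable unions and intersections are handled by pooling the families, so no auxiliary space or coding of sequences is needed. Second, the growth and integrability conditions are combined into one weighted inequality, which is evidently inherited from stage to stage. Section 2 records the facts about integration that are used.

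**2. The choice of conditional distributions.** Call $T\subset R^{S_k}$ *full* if it is Borel and $\nu_k(T)=1$, and write $T_x=\{y:(x,y)\in T\}$. For a measure $\nu$, "$\nu$-measurable" refers to the completion of the Borel sets.

We use Tonelli's theorem for kernels [1, §2.6]: if $f:R^n\times R^{S_k}\to[0,+\infty]$ is Borel, then $\int f(z;x,y)\,\mu_k(dy\mid x)$ is Borel in $(z,x)$, and its integral against $\nu_{k-1}(dx)$ is $\int f(z;\xi)\,\nu_k(d\xi)$. In particular,
$$T\text{ is full}\ \Longrightarrow\ \{x:\mu_k(T_x\mid x)=1\}\text{ is full}.\tag{2}$$

The next result and its argument are Olsen's [10, Thm. 2.1]. It is included for completeness and is not used later.

THEOREM 2.1. *Suppose the recursion can be carried out almost everywhere with each of two systems $(\mu_k)$, $(\mu_k')$ of regular conditional distributions, producing $(\bar p_k)$ and $(\bar p_k')$. Then $\bar p_k(\cdot;x)=\bar p_k'(\cdot;x)$ for a.e. $x$ and each $1\le k\le K$.*

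*Proof.* For a.e. $x$, the measures $\mu_k(\cdot\mid x)$ and $\mu_k'(\cdot\mid x)$ agree on all rational boxes and hence coincide. If $\bar p_{k+1}=\bar p_{k+1}'$ on $R^{N_k}\times T$ with $T$ full, then $p_k=p_k'$ on $R^{N_{k-1}}\times T$, and (1) and (2) give the assertion at stage $k$. Apply backward induction. $\square$

**3. Measurability of the expected future costs.**

DEFINITION 3.1 (Olsen). The function $\bar p_{K+1}$ is *essentially defined*. For $1\le k\le K$, so is $\bar p_k$, provided that $\bar p_{k+1}$ is and that, for every $x$ outside a single null set, all the functions $p_k(z;x,\cdot)$, $z\in R^{N_{k-1}}$, are $\mu_k(\cdot\mid x)$-measurable.

Below, $|\cdot|$ is the Euclidean norm, and $b_i$ is regarded as a function on $R^{S_k}$ when $i\le k$.

THEOREM 3.2 (Olsen). *Suppose that for each $1\le k\le K$:*

(a) *$c_k$ and $b_k$ are Borel;*

(b) *$c_k(\cdot;\xi)$ is lower-semicontinuous (l.s.c.) and convex for a.e. $\xi$;*

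(c) *$c_k(u;\xi)\ge\beta_k(\xi)|u|+\alpha_k(\xi)$ for all $u$ and $\xi$, where $\alpha_k,\beta_k$ take values in $[-\infty,0]$ and the functions $\alpha_k$, $\beta_k$, and $\beta_k|b_i|$ $(1\le i\le k)$ are $\nu_k$-integrable;*

(d) *$A_{kk}v=0$ and $v\ge0$ imply $v=0$.*

*Then $\bar p_1$ is essentially defined. Moreover, for each $1\le k\le K$ there is a Borel function $\bar p_k^0$ such that, for a.e. $x$, the function $\bar p_k^0(\cdot;x)$ equals $\bar p_k(\cdot;x)$ and is l.s.c. and convex.*

One lemma is needed, the classical projection theorem in Euclidean form. The successive truncation in the second half of its proof is the usual capacitability argument associated with Choquet [4]. The "guards" in the first half are a sequential variant of Frolík's complete sequences of covers [7]. They do the job done by Sierpiński's scrapers in [5].

LEMMA 3.3. *Let $\nu$ be a Borel probability measure on $R^s$ and $\pi:R^n\times R^s\to R^s$ the projection. If $E\subset R^n\times R^s$ is Borel, then $\pi E$ is $\nu$-measurable.*

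*Proof.* Say that a countable family $H$ of functions $R^{n+s}\to[0,\infty)$ *guards* a set $D$ if $D$ contains the limit of every convergent sequence in $D$ along which each $h\in H$ is bounded.

*Every Borel set has a guard.* The empty family guards any closed set. If $H_i$ guards $D_i$ for $i=1,2,\dots$, then $\bigcup_i H_i$ guards $\bigcap_i D_i$. To guard $\bigcup_i D_i$, add to $\bigcup_i H_i$ the function $e\mapsto\min\{i:e\in D_i\}$, taken to be $0$ off the union. Indeed, a sequence in the union along which this function is bounded has a subsequence in a single $D_i$, and $H_i$ puts the limit in $D_i$. In particular, open sets have guards, being countable unions of closed sets. So the sets $D$ such that both $D$ and its complement have guards form a $\sigma$-algebra containing the closed sets.

*A guarded set has measurable projection.* Recall that the outer measure $\nu^*$ is continuous along increasing sequences of arbitrary sets. (If $Y_l\uparrow Y$, take Borel sets $Z_l\supset Y_l$ with $\nu(Z_l)=\nu^*(Y_l)$. Then $Y\subset\liminf Z_l$, so $\nu^*(Y)\le\lim\nu^*(Y_l)$.)

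Let $h_1,h_2,\dots$ guard $E$. Enlarging the family, we may assume that $h_1(e)=|e|$. Fix $t<\nu^*(\pi E)$. By the continuity just recalled, numbers $l_1,l_2,\dots$ can be chosen one after another so that the sets
$$E_j=\{e\in E:h_1(e)\le l_1,\dots,h_j(e)\le l_j\}$$
satisfy $\nu^*(\pi E_j)>t$. The closures of the sets $\pi E_j$ decrease to a closed set $F$ with $\nu(F)\ge t$.

Given $\xi\in F$, choose $e_j\in E_j$ with $\pi e_j\to\xi$. Each $h_i$ is bounded along $(e_j)$, because $h_i(e_j)\le l_i$ for $j\ge i$. Since $h_1$ is the norm, a subsequence converges. Its limit lies in $E$ and projects to $\xi$. Hence $F\subset\pi E$. Letting $t\uparrow\nu^*(\pi E)$ shows that the inner and outer measures of $\pi E$ agree. $\square$

*Proof of Theorem 3.2.* Put $w_0=1$ and $w_k=1+|b_1|+\dots+|b_k|$. Call a function $f$ *$k$-regular* if there are a full set $T\subset R^{S_k}$ and an integrable Borel function $g:T\to[0,\infty)$ such that $f$ is defined and Borel on $R^{N_k}\times T$ and, for every $\xi\in T$, the function $f(\cdot;\xi)$ is l.s.c., convex, and satisfies
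$$f(u;\xi)\ge-g(\xi)\Big(1+\frac{|u|}{w_k(\xi)}\Big)\qquad\text{for all }u.\tag{3}$$
Since (3) excludes the value $-\infty$, finite sums of $k$-regular functions are $k$-regular. The function $\psi_k$ is $k$-regular with $g=0$. So is $c_k$, with $g=|\alpha_k|+|\beta_k|w_k$; this $g$ is integrable by (c), and hence finite and Borel on a full set.

Let $1\le k\le K$, and suppose that $\bar p_{k+1}$ is essentially defined and $k$-regular. Then $r_k$ is $k$-regular; take $T$ and $g$ for $r_k$. We show that $\bar p_k$ is essentially defined and $(k-1)$-regular.

*Minimization.* By (d) and compactness of $\{v\ge0:|v|=1\}$, there is $\kappa>0$ with $|A_{kk}v|\ge\kappa|v|$ for all $v\ge0$. The stage $k$ constraint therefore gives a constant $C$ such that
$$r_k(z,v;\xi)<+\infty\ \Longrightarrow\ |(z,v)|\le C\big(|z|+w_k(\xi)\big).\tag{4}$$
Insert this in (3) and use $w_k(x,y)\ge w_{k-1}(x)$ to get
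$$p_k(z;x,y)\ge-(1+C)\,g(x,y)\Big(1+\frac{|z|}{w_{k-1}(x)}\Big),\qquad(x,y)\in T.\tag{5}$$

Fix $\xi\in T$. Suppose $z_j\to z$ and $p_k(z_j;\xi)\le t<+\infty$. Choose $v_j$ with $r_k(z_j,v_j;\xi)\le t+1/j$. By (4), the $v_j$ have a cluster point $v$, and then $p_k(z;\xi)\le r_k(z,v;\xi)\le t$. Thus $p_k(\cdot;\xi)$ is l.s.c. It is convex because it is a partial infimum of a jointly convex function.

*Measurability.* As is customary with normal integrands, we test on a countable base. For each rational $q$ and each open ball $B\subset R^{N_{k-1}}$ with rational center and radius, let
$$Q_{B,q}=\{\xi\in T:r_k(z,v;\xi)<q\text{ for some }z\in B\text{ and some }v\}.$$
These countably many sets are projections of Borel sets, so they are $\nu_k$-measurable by Lemma 3.3. After one Borel null set is removed from $T$, they are all Borel. For every real $t$,
$$\{(z,\xi):\xi\in T,\ p_k(z;\xi)>t\}=\bigcup_B\ \bigcup_{q>t}\ B\times(T\setminus Q_{B,q}).$$
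Indeed, $\xi\in T\setminus Q_{B,q}$ means that $\xi\in T$ and $p_k(\cdot;\xi)\ge q$ throughout $B$. This gives the inclusion $\supset$, and lower-semicontinuity gives $\subset$. Hence $p_k$ is Borel on $R^{N_{k-1}}\times T$.

*Integration.* Put
$$\bar g(x)=(1+C)\int_{T_x}g(x,y)\,\mu_k(dy\mid x),\qquad \bar T=\{x:\mu_k(T_x\mid x)=1,\ \bar g(x)<\infty\}.$$
By Tonelli's theorem and (2), $\bar g$ is Borel and integrable and $\bar T$ is full. For $x\in\bar T$, every $p_k(z;x,\cdot)$ is Borel on $T_x$, a set of $\mu_k(\cdot\mid x)$-measure 1. So $\bar p_k$ is essentially defined. Tonelli's theorem, applied to the positive and negative parts of $p_k$ extended by $0$ for $\xi\notin T$, shows that $\bar p_k$ is Borel on $R^{N_{k-1}}\times\bar T$.

Fix $x\in\bar T$. Integrating (5) gives
$$\bar p_k(z;x)\ge-\bar g(x)\Big(1+\frac{|z|}{w_{k-1}(x)}\Big),$$
which is (3) at stage $k-1$. By (5), the functions $p_k(z;x,\cdot)$ have a common integrable minorant as $z$ ranges over any bounded set. Thus the convexity inequality for $p_k$ may be integrated, and Fatou's lemma gives, whenever $z_j\to z$,
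$$\liminf_j\bar p_k(z_j;x)\ge\int_{T_x}\liminf_j p_k(z_j;x,y)\,\mu_k(dy\mid x)\ge\bar p_k(z;x).$$
Therefore $\bar p_k$ is $(k-1)$-regular.

The induction starts because $\bar p_{K+1}\equiv0$ is $K$-regular. Finally, at each stage let $\bar p_k^0(\cdot;x)$ be $\bar p_k(\cdot;x)$ for $x\in\bar T$ and $0$ otherwise. $\square$

Convexity was used only to deduce convexity. The same proof therefore establishes Theorem 3.2 with the word "convex" removed from both (b) and the conclusion.

One might hope that convexity would make a projection argument unnecessary. However, the theorem itself contains a statement about projections.

*Example* 3.4. Let $E\subset[0,1]\times R^s$ be Borel, with every section $\{a:(a,y)\in E\}$ closed and convex. Take $K=1$ and $X_0=0$, and let $X_1$ have any law $\nu$ on $R^s$. Impose the constraints $v_1+v_2=1$, $v\ge0$. Let $c_1$ be $0$ when $(v_1,y)\in E$ and $+\infty$ otherwise. Then (a)–(d) hold with $\alpha_1=\beta_1=0$, and $p_1(0;0,\cdot)$ is $0$ on $\pi E$ and $+\infty$ elsewhere. So any proof of Theorem 3.2 also proves Lemma 3.3 for such sets $E$.
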